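# Optimal Fixed-Input Regret for Nonlinear Systems under Gradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbar and Langbort showed that a stable linear system can be controlled with $O(\sqrt T)$ regret against the best fixed input, using only the gradient of each adversarial convex cost at the visited state. We determine what this feedback can achieve when the system is nonlinear. For stable systems with $M$ inputs, adversarial disturbances, and dynamics and costs with two bounded derivatives, the minimax regret is $T^{\max\{2/3,\,M/(M+2)\}}$ up to logarithmic factors. If only first derivatives are bounded, it is $T^{\max\{2/3,\,1-1/M\}}$. The upper bounds hold against the globally best input, are independent of the state dimension, and require no convexity. The lower bounds hold for convex costs without disturbances. Among undisturbed systems that can be held at every reachable state, we show that the rate $\sqrt T$ survives exactly when the set of steady states is convex.

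## I. INTRODUCTION

Many controlled processes are stable, and the main decision is where to operate them as costs change. Hebbar and Langbort [1] posed this as a problem of online non-stochastic control. Their learner sees one cost gradient per step and competes with the best fixed input in hindsight. Their theory is for linear systems, although neither the benchmark nor the feedback has any need of linearity. This paper finds the optimal regret for nonlinear systems.

We consider

$$x_{t+1}=F(x_t,u_t)+w_t,\qquad u_t\in\mathcal U\subset\mathbb R^M,\tag{1}$$

with adversarial disturbances $w_t$ and adversarial costs $f_t(x_t)$. Our main contribution is an algorithm and matching lower bounds for the last two rows of the following table.

| Setting | Minimax regret, up to logarithms |
|---|---|
| Linear system, convex costs [1] | $T^{1/2}$ |
| Nonlinear system, two bounded derivatives | $T^{2/3}$ for $M\le4$, and $T^{M/(M+2)}$ for $M\ge4$ |
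| Nonlinear system, one bounded derivative | $T^{2/3}$ for $M\le3$, and $T^{1-1/M}$ for $M\ge3$ |

We also trace the jump from $T^{1/2}$ to $T^{2/3}$ to non-convexity of the set of steady states. For smooth undisturbed systems, we show that the optimal rate needs no model of $F$.

**Background.** Online non-stochastic control originates with Agarwal et al. [2], who compete with linear feedback. The fixed-input method of [1] runs projected gradient descent on the set of steady states, so it needs that set to be convex. Hebbar et al. [3] handle a non-convex set of steady states, but their learner observes each cost function in full. Xu [4] characterizes regret for general policy classes, with linear dynamics and fully observed costs.

For nonlinear systems, the closest work is that of Lin et al. [5]. Their learner, like ours, uses cost gradients and Jacobians along the visited trajectory. They obtain $O(\sqrt T)$ regret when the cost of a fixed parameter is convex in that parameter. Otherwise they bound a local regret, which certifies approximate stationarity. Guarantees in non-convex feedback optimization are typically local as well [6]. To our knowledge, the optimal regret against the global benchmark was unknown under this feedback, even for one input.

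**Other Relevant Literature.** When bounded cost values are observed, bandit methods apply. Li et al. [7] obtain $\tilde O(K^{1/3}T^{2/3})$ regret against $K$ controllers. Koren et al. [8] obtain $\tilde O(T^{(M+1)/(M+2)})$ for Lipschitz losses with movement costs.

Several of our tools have precedents:

- Resampling a tree rarely at coarse scales comes from [8], and multiscale loss estimates from algorithmic chaining [9].
- Estimating a cost difference by a gradient at a random point of a segment is used in [10]. Playing between samples is related to [11].
- Our moment bound follows Khas'minskii [12], and our grid follows Bronshtein and Ivanov [13].
- The lower bounds adapt the revealing-action argument of [14] and the hidden-bump argument of [15].

The step specific to control is to move the input by a *reversible* Markov chain. Reversibility cancels the first-order cost of transients, so that for smooth problems a move of length $\Delta$ costs only $O(\Delta^2)$ on average.

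**Roadmap.** Section II gives the model. Section III presents the algorithm and the regret bounds, and Section IV compares them with [1]. Appendix A treats unknown dynamics. Appendix B contains complete proofs.

## II. PROBLEM SETUP

The state is $x_t\in\mathbb R^N$, and the horizon $T\ge3$ is known. Before play, an adversary fixes the costs $f_t$ and disturbances $w_t\in\mathcal W$, where $0\in\mathcal W$. At time $t$ the learner sees $x_t$, chooses $u_t$, possibly at random, and receives $\delta_t=\nabla f_t(x_t)$. It can evaluate the Jacobians

$$A_t=\partial_xF(x_t,u_t),\qquad B_t=\partial_uF(x_t,u_t).$$

Our algorithm uses nothing else about $F$ beyond the constants below. Our lower bounds allow the learner to know $F$ completely.

### A. Assumptions

All norms are Euclidean or the corresponding operator norms.

**Assumption 1 (Boundedness).** The set $\mathcal U$ is a compact convex subset of the unit ball with nonempty interior. There is a compact convex set $\mathcal S\ni x_1$, of diameter at most $D$, with $F(\mathcal S,\mathcal U)+\mathcal W\subset\mathcal S$.

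**Assumption 2 (Strong Stability).** There are $\kappa\ge1$ and $\gamma\in(0,1)$ such that
$$\|A_k\cdots A_1\|\le\kappa(1-\gamma)^k\qquad(k\ge1)$$
along every trajectory from $\mathcal S$ with a constant input in $\mathcal U$ and disturbances in $\mathcal W$.

**Assumption 3 (Regularity of Order $s\in\{1,2\}$).** The maps $F$ and $f_t$ are $C^s$ near $\mathcal S\times\mathcal U$ and $\mathcal S$, respectively. On these sets, their derivatives of orders $1,\dots,s$ have norm at most $L$.

With $s=1$, these are the nonlinear counterparts of the assumptions in [1]. The input may also be the parameter of a feedback law $\pi_u$: take $F(x,u)=F_0(x,\pi_u(x))$. The benchmark below is then the best controller in an $M$-parameter family.

### B. Notion of Regret

Let $x_t^u$ be the trajectory from $x_1$ under the constant input $u$ and the actual disturbances. Put $\phi_t(u)=f_t(x_t^u)$. The *fixed-input regret* is

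$$\mathcal R_u(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal U}\sum_{t=1}^T\phi_t(u).$$

By Assumption 2, some iterate of $F(\cdot,u)$ is a contraction of $\mathcal S$. Hence $F(\cdot,u)$ has a unique fixed point $\bar x(u)\in\mathcal S$, which is continuous in $u$.

**Definition 4 (Steady States).** $\mathcal X=\{\bar x(u):u\in\mathcal U\}$.

For undisturbed systems we also use the *steady-state regret*

$$\mathcal R_x(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

In that case $\|x_t^u-\bar x(u)\|\le\kappa D(1-\gamma)^{t-1}$, so the two regrets differ by at most $\kappa LD/\gamma$.

The next lemma collects what we need from the dynamics.

**Lemma 5.** There is a constant $G$, depending only on $L,D,\kappa,\gamma$, with the following property. Start (1) in $\mathcal S$ at a time $t'\le t$. Split the rounds $t',\dots,t-1$ into at most three intervals, and consider inputs that are constant on each interval.

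1. Interpolate linearly, with parameter $\tau\in[0,1]$, between two such input sequences that differ by at most $\Delta$ in every round. Then $\big|\frac{d^j}{d\tau^j}f_t(x_t)\big|\le G\Delta^j$ for $1\le j\le s$.
2. Changing the starting state within $\mathcal S$ changes $f_t(x_t)$ by at most $G(1-\gamma)^{t-t'}$.

## III. LEARNING ALGORITHM AND REGRET BOUNDS

Define

$$\beta=\max\Big\{2,\frac{M+s-2}{s}\Big\},\qquad \alpha=\frac{\beta}{\beta+1}=\max\Big\{\frac23,\frac{M+s-2}{M+2s-2}\Big\}.$$

### A. Upper bound

In the algorithm and its analysis we divide all costs by $64MG$. Lemma 5 then holds with $G=1/(64M)$.

**Parameters.** Let $d$ be the largest integer with $2^{sd}\le T^{1-\alpha}$. If $d=0$, play any fixed input. Otherwise set

$$n=2^{sd},\qquad \eta=\tfrac12n^{1-\beta},\qquad W=\lceil\gamma^{-1}\ln T\rceil,\qquad \xi_k=\frac{2^{sk}}{\sum_{j=1}^d2^{sj}}\quad(1\le k\le d).$$

These satisfy

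$$2^{sk-1}\le n\xi_k\le2^{sk},\qquad \eta\le\frac1{2n}\le\frac1{2(d+1)}.\tag{2}$$

**Tree.** For $0\le k\le d$, partition $[-2,2]^M$ into $2^{Mk}$ congruent dyadic *cells* of level $k$. Cells of level $d$ are *leaves*, and there are at most $T$ of them. For a leaf $a$, let $a^{[k]}$ be its ancestor of level $k$, and let $z(a)$ be the projection of its center onto $\mathcal U$.

If $a$ and $a'$ share a cell of level $k-1$, then $\Delta=\|z(a)-z(a')\|\le8\sqrt M\,2^{-k}$. Thus

$$G\Delta\le2^{-k},\qquad G\Delta^s\le2^{-sk}.\tag{3}$$

**Rare cells.** The learner maintains a distribution $p$ on the leaves. For a cell $v$ of level $k\ge1$ and mass $p(v)$, put

$$\rho(v)=\frac{\eta\,2^{-k}}{n\xi_k\,p(v)}.$$

Call $v$ *rare* if $\rho(v)>1/(8(d+1))$. Let $\ell(a)\in\{0,\dots,d\}$ be the largest $\ell$ such that none of $a^{[1]},\dots,a^{[\ell]}$ is rare. Define the *bonus* by $b(a)=2^{-\ell(a)-1}$ if $\ell(a)<d$, and $b(a)=0$ otherwise.

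---

**Algorithm 1: Online Nonlinear Control**

Initialize $p$ as uniform. In each epoch of rounds $o+1,\dots,o+(n+1)W$, do the following.

1. Draw $\sigma$ uniformly from $\{1,\dots,W\}$, and set $t_i=o+\sigma+iW$. Draw $a_{-1}\sim p$.
2. For $i=0,\dots,n+1$, use fresh randomness to draw $k_i\sim\xi$, then $a_i\sim p(\cdot\mid a_{i-1}^{[k_i-1]})$, then $\tau_i$ uniform on $[0,1]$. Set
$$y_i=(1-\tau_i)z(a_{i-1})+\tau_iz(a_i).$$
3. In each round $t$ of the epoch, apply $u_t=y_i$, where $t_{i-1}\le t<t_i$.
4. For $i=1,\dots,n$, record
$$Y_i=\delta_{t_i}^\top\Big(\sum_{j=t_{i-1}}^{t_i-1}A_{t_i-1}\cdots A_{j+1}B_j\Big)\big(z(a_i)-z(a_{i-1})\big).$$
5. For each leaf $a$, form
$$\hat\Phi(a)=\sum_{k=1}^{\ell(a)}\frac{\sum_{i=1}^nY_i\,\mathbf 1\{k_i=k,\ a_i\subset a^{[k]}\}}{n\xi_k\,p(a^{[k]})}-b(a).$$
Multiply $p(a)$ by $e^{-\eta\hat\Phi(a)}$ and normalize.

After the last complete epoch, play any input.

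---

**Theorem 6.** Under Assumptions 1–3, Algorithm 1 guarantees

$$\mathbb E\,\mathcal R_u(T)\le C\,M^2\,T^{\alpha}\ln^2T,$$

where $C$ depends only on $L,D,\kappa,\gamma$. The costs need not be convex.

*Proof (Sketch).* Each reading $Y_i$ estimates the cost difference between two consecutive leaves. Summing these estimates down the tree compares every leaf with the current average.

A move of level $k$ costs about $2^{-sk}$. Making such moves with probability $\xi_k$ therefore costs $d/n$ per round. Level $k$ contributes about $2^{(M-2-s)k}$ to the variance of the estimates. The coarsest level dominates when $M<s+2$, and the finest dominates when $M>s+2$. The regret is $\tilde O(n^\beta+T/n)$. See Appendix B for the full proof. ∎

### B. When square-root regret survives

**Theorem 7.** Fix an undisturbed system, and let the costs be convex. Under Assumptions 1–3, the following hold with constants that may depend on the system.

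1. If $\mathcal X$ is convex, some learner guarantees $\mathcal R_x(T)=O(\sqrt T)$.
2. If $\mathcal X$ is not convex and contains every reachable state, including $x_1$, then every learner has worst-case expected regret $\Omega(T^{2/3})$.

Part 1 follows the argument of [1], with the batching used in [3]. Part 2 and Theorem 6 settle the rate for individual systems: when $M\le s+2$, every system in part 2 has minimax regret $\tilde\Theta(T^{2/3})$.

### C. Matching lower bounds

Let $\mathcal U$ be the unit ball, and consider

$$x_{t+1}=\Big(u_t,\sqrt{4-\|u_t\|^2}\Big)\in\mathbb R^{M+1},\qquad x_1=(0,2).\tag{4}$$

**Theorem 8.** There is an absolute constant $c_0>0$ with the following property. For every $M$, $T$ and $s\in\{1,2\}$, there is an undisturbed system on which every learner suffers

$$\mathbb E\,\mathcal R_x(T)\ge c_0T^\alpha$$

for some sequence of convex costs. Assumptions 1–3 hold with $\kappa=1$, $\gamma=\frac12$, $D=4$ and $L=10+\sqrt M$. For $s=2$, the system is (4) and the costs are $1$-strongly convex.

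For $s=1$ and $M>3$, the system in our proof depends on $T$, as does its state dimension. This matches Theorem 6, which is uniform over all such systems.

## IV. CONNECTION TO HEBBAR AND LANGBORT

### A. Comparison of Method

The algorithm of [1] is deterministic. For nonlinear systems, randomization is necessary. On system (4), an adversary can predict a deterministic learner and choose the convex cost
$$f_t(x)=\big(x^\top x_t-\tfrac72\big)_+^3.$$
The learner pays $1/8$ in every round. The two steady states $(\pm e_1,\sqrt3)$ each pay at most $1/8$. They never both pay in the same round, since their inner products with $x_t$ sum to at most $4\sqrt3<7$. The regret is therefore at least $T/16$.

### B. Comparison of Guarantees

Hebbar and Langbort find that linear dynamics cost only a constant factor relative to memoryless online optimization. In the worst case, this remains true for nonlinear dynamics up to logarithms. The systems in Theorem 8 forget their state in one step, while Theorem 6 attains the same rate for all stable systems.

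What changes is the information carried by a gradient. On a convex set of steady states, one gradient bounds the regret against every competitor. On a curved set, two locally optimal states may be comparable only by measuring gradients in the expensive region between them. This produces the rate $T^{2/3}$. With many inputs, searching for a small hidden well is harder still, and this produces the dimension-dependent rates.

## V. CONCLUSIONS AND FUTURE WORKS

**Conclusions.** Gradients at visited states suffice to compete with the globally best fixed input of a stable nonlinear system, under adversarial costs and disturbances. We determined the minimax exponent for every number of inputs and for both orders of regularity.

**Future Works.** Our bounds leave a factor $\ln^2T$ open. They also leave open the mixed case of a $C^2$ system with convex costs that have only bounded gradients. There the exponent is $2/3$ for $M\le3$, but for $M\ge4$ we only locate it between $M/(M+2)$ and $1-1/M$.

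## APPENDIX A: EXTENSION TO UNKNOWN DYNAMICS

**Proposition 9.** If $s=2$ and there are no disturbances, the bound of Theorem 6 is attainable without knowing $F$ or its Jacobians. The learner needs only $\mathcal U,L,D,\kappa,\gamma$ and the observed states and gradients.

*Proof.* Take $W=2\lceil2\gamma^{-1}\ln T\rceil$. For $1\le i\le n$, write $y(\tau)=(1-\tau)z(a_{i-1})+\tau z(a_i)$, and choose $\tau_i'=\tau_i\pm1/T$ in $[0,1]$. Apply $y(\tau_i')$ during the first half of $[t_{i-1},t_i)$ and $y(\tau_i)$ during the second half. Let $Y_i$ be

$$\delta_{t_i}^\top\,\frac{x_{t_i}-x_{t_i-W/2}}{\tau_i-\tau_i'},$$

clipped to $[-2^{-k_i},2^{-k_i}]$.

Holding an input for at least $W/2$ rounds brings the state within $\kappa DT^{-2}$ of its steady state. The two observed states are therefore within $2\kappa DT^{-2}$ of $x_{t_i}^{y(\tau_i)}$ and $x_{t_i}^{y(\tau_i')}$, respectively. By (5) below, the difference quotient is within $O(1/T)$ of $\frac d{d\tau}x_{t_i}^{y(\tau)}$ at $\tau_i$.

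Since $\nabla f_{t_i}$ is Lipschitz, the unclipped reading is within $O(1/T)$ of $\frac d{d\tau}\phi_{t_i}(y(\tau))$ at $\tau_i$. That derivative lies in the clipping interval, so clipping cannot increase the error. Hence (6) below holds with $\epsilon=O(1/T)$.

The inputs have changed by at most $2/T$, and any $W$ consecutive inputs in an epoch have at most three constant pieces. By Lemma 5, Lemma 11 also holds with $\epsilon=O(1/T)$. The rest of the proof of Theorem 6 is unchanged. ∎

## APPENDIX B: PROOFS

### A. Proof of Lemma 5

The input has at most three constant pieces. Hence any product of $k$ consecutive matrices $A_j$ has norm at most $\kappa^3(1-\gamma)^k$. Writing dots for derivatives in $\tau$, we have

$$\dot x_{j+1}=A_j\dot x_j+B_j\dot u_j,\qquad \ddot x_{j+1}=A_j\ddot x_j+\nabla^2F\big[(\dot x_j,\dot u_j),(\dot x_j,\dot u_j)\big],$$

with zero initial conditions. The second equation is needed only for $s=2$. With $\Gamma=\kappa^3L/\gamma$, summing geometric series gives

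$$\|\dot x_j\|\le\Gamma\Delta,\qquad\|\ddot x_j\|\le\Gamma(1+\Gamma)^2\Delta^2.\tag{5}$$

The chain rule gives part 1 for any $G\ge2L(1+\Gamma)^3$.

The map from the starting state to $x_t$ has Jacobian of norm at most $\kappa^3(1-\gamma)^{t-t'}$ on the convex set $\mathcal S$. This gives part 2 for any $G\ge\kappa^3LD$. ∎

### B. Proof of Theorem 6

We use the normalized costs and put $\epsilon=1/T$, so that $G(1-\gamma)^W\le\epsilon$. By Lemma 5(2) with $t'=t$, the costs of any two states in $\mathcal S$ differ by at most $1$. If $d=0$, the regret is at most $T\le4T^\alpha$. Assume from now on that $d\ge1$.

We first prove four lemmas.

**Lemma 10 (Grid).** Some leaf $a^*$ satisfies
$$\sum_{t=1}^T\phi_t(z(a^*))\le\min_{u\in\mathcal U}\sum_{t=1}^T\phi_t(u)+\frac Tn.$$

*Proof.* Let $u^*$ minimize $\bar\phi=\frac1T\sum_t\phi_t$. Every point of the cube is within $r=2\sqrt M\,2^{-d}$ of a leaf center. For $s=1$, take the leaf containing $u^*$. Its error is at most $Gr\le1/n$.

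For $s=2$, let $g=\nabla\bar\phi(u^*)$, so $\|g\|\le G$. The point $\zeta^*=u^*-g/G$ lies in the cube, and first-order optimality gives $\Pi_{\mathcal U}\zeta^*=u^*$. Let $\zeta$ be the center of the leaf containing $\zeta^*$, and let $z=\Pi_{\mathcal U}\zeta$.

We have $(\zeta-z)^\top(u^*-z)\le0$. Both $\Pi_{\mathcal U}$ and $I-\Pi_{\mathcal U}$ are nonexpansive, so

$$\frac{g^\top(z-u^*)}G=(\zeta^*-u^*)^\top(u^*-z)\le\big((\zeta^*-u^*)-(\zeta-z)\big)^\top(u^*-z)\le r^2.$$

Taylor's theorem gives $\bar\phi(z)-\bar\phi(u^*)\le\frac32Gr^2\le1/n$. ∎

In the next three lemmas, fix an epoch and condition on all earlier epochs. Its *core* is $I=\{o+W+1,\dots,o+(n+1)W\}$. Define

$$\Phi(a)=\frac1{nW}\sum_{t\in I}\phi_t(z(a)),\qquad\bar\Phi=\sum_ap(a)\Phi(a).$$

The leaves $a_i$ form a Markov chain, independent of $\sigma$, with kernel

$$P(a,a')=\sum_{k=1}^d\xi_k\,\mathbf 1\{a'\subset a^{[k-1]}\}\frac{p(a')}{p(a^{[k-1]})}.$$

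The quantity $p(a)P(a,a')$ is symmetric in $a,a'$. The chain is therefore stationary and reversible, with marginal $p$.

**Lemma 11 (Transients).** For every $t\in I$,
$$\mathbb Ef_t(x_t)\le\sum_ap(a)\phi_t(z(a))+\frac{9d}n+2\epsilon.$$

*Proof.* Condition on $\sigma$. Let $i\in\{0,\dots,n\}$ satisfy $t_{i-1}\le t-W<t_i$. In rounds $t-W,\dots,t-1$, the input is $y_i$ before $t_i$ and $y_{i+1}$ from $t_i$ on.

Let $c(y,y')$ be the cost at time $t$ when these two values are replaced by $y,y'$ and the state at time $t-W$ is replaced by $x_1$. By Lemma 5(2),

$$|f_t(x_t)-c(y_i,y_{i+1})|\le\epsilon,\qquad|c(y,y)-\phi_t(y)|\le\epsilon.$$

A function on $[0,1]$ whose $s$-th derivative is bounded by $G\Delta^s$ lies within $G\Delta^s$ of its chord. The segment from $(y,y')$ to $(y',y)$ has the same midpoint as the segment from $(y,y)$ to $(y',y')$. Lemma 5(1) thus gives

$$\frac{c(y,y')+c(y',y)}2\le\frac{c(y,y)+c(y',y')}2+2G\|y-y'\|^s.$$

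By reversibility, $(a_{i-1},a_i,a_{i+1})$ has the same law as its reversal. Given this triple, $y_i$ and $y_{i+1}$ are independent and uniform on their segments. So $(y_i,y_{i+1})$ is exchangeable, and

$$\mathbb Ef_t(x_t)\le\mathbb E\phi_t(y_i)+2G\,\mathbb E\|y_i-y_{i+1}\|^s+2\epsilon.$$

Put $\Delta_i=\|z(a_i)-z(a_{i-1})\|$. By (2) and (3),
$$G\,\mathbb E\Delta_i^s\le\sum_k\xi_k2^{-sk}\le d/n.$$
Since $\|y_i-y_{i+1}\|\le\Delta_i+\Delta_{i+1}$, the middle term above is at most $8d/n$. Finally, the chord bound and stationarity give $\mathbb E\phi_t(y_i)\le\sum_ap(a)\phi_t(z(a))+d/n$. ∎

**Lemma 12 (Bias).** For every leaf $a$,
$$-2b(a)-2d\epsilon\le\mathbb E\hat\Phi(a)-\big(\Phi(a)-\bar\Phi\big)\le2d\epsilon.$$

*Proof.* Fix $1\le i\le n$, and condition on all draws of the epoch except $\tau_i$. This fixes $x_{t_{i-1}}$. Let $\psi(\tau)$ be the cost at time $t_i$ when $(1-\tau)z(a_{i-1})+\tau z(a_i)$ is held from that state.

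The chain rule gives $Y_i=\psi'(\tau_i)$, whose mean is $\psi(1)-\psi(0)$. By Lemma 5 and (3),

$$|Y_i|\le2^{-k_i},\qquad\Big|\mathbb E_{\tau_i}Y_i-\big(\phi_{t_i}(z(a_i))-\phi_{t_i}(z(a_{i-1}))\big)\Big|\le2\epsilon.\tag{6}$$

The event $\{k_i=k,\ a_i\subset a^{[k]}\}$ has probability $\xi_kp(a^{[k]})$. Given this event, $a_i$ has law $p(\cdot\mid a^{[k]})$ and $a_{i-1}$ has law $p(\cdot\mid a^{[k-1]})$. Also, $(\sigma,i)\mapsto t_i$ is a bijection from $\{1,\dots,W\}\times\{1,\dots,n\}$ onto $I$.

Write $\Phi[v]$ for the mean of $\Phi$ under $p(\cdot\mid v)$. The $k$-th term of $\hat\Phi(a)$ then has expectation within $2\epsilon$ of $\Phi[a^{[k]}]-\Phi[a^{[k-1]}]$. These differences telescope to $\Phi[a^{[\ell(a)]}]-\bar\Phi$. By (3), $|\Phi[a^{[\ell(a)]}]-\Phi(a)|\le b(a)$. Subtracting the bonus proves the claim. ∎

Let $\mathcal E(x)=e^x-1-x$.

**Lemma 13 (Fluctuations).**
$$\sum_ap(a)b(a)\le\frac{8(d+1)^2}n,\qquad\frac1\eta\sum_ap(a)\,\mathbb E\,\mathcal E\big(-\eta\hat\Phi(a)\big)\le\frac{3(d+1)^2}n.$$

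*Proof.* There are $2^{Mk}$ cells of level $k$, and $2^{(M-2-s)k}\le n^{\beta-2}$ for $k\le d$. Thus (2) gives

$$\sum_ap(a)\sum_{k=1}^d2^{-k}\rho(a^{[k]})=\sum_{k=1}^d\frac{\eta\,2^{Mk}4^{-k}}{n\xi_k}\le2\eta\,d\,n^{\beta-2}=\frac dn.\tag{7}$$

The definition of a rare cell implies $b(a)\le8(d+1)\sum_k2^{-k}\rho(a^{[k]})$. This proves the first inequality.

For the second, fix $a$ and $k\le\ell(a)$, and abbreviate $\rho_j=\rho(a^{[j]})$. Put

$$J_i=\mathbf 1\{k_i=k,\ a_i\subset a^{[k]}\},\qquad X_k=\rho_k\sum_{i=1}^nJ_i.$$

Then $\mathbb EX_k=\eta2^{-k}$. Let $\mathcal F_i$ be generated by the leaves and levels through step $i$.

*Returns to a cell.* Take $i'>i$. Suppose that $k_{i'}=k$ and that the smallest of $k_{i+1},\dots,k_{i'}$ is $j\le k$. All these moves stay within $a_i^{[j-1]}$. A move of level $j$ draws from $p(\cdot\mid a_i^{[j-1]})$, and the subsequent moves preserve that law. Given $\mathcal F_i$ and these levels, the probability that $a_{i'}\subset a^{[k]}$ is therefore at most $p(a^{[k]})/p(a^{[j-1]})$.

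For $j\ge2$, this pattern of levels has probability at most $\xi_k(1-\xi_{j-1})^{i'-i-1}$. For $j=1$, it has probability at most $\xi_k$. Summing over $i'$ and $j$, and including the term $J_i\le1$, we obtain

$$\rho_k\,\mathbb E\Big[\sum_{i'=i}^nJ_{i'}\,\Big|\,\mathcal F_i\Big]\le\rho_k+\rho_k\xi_kp(a^{[k]})\Big(n+\sum_{j=1}^{k-1}\frac1{\xi_jp(a^{[j]})}\Big)=\lambda_k,\tag{8}$$

where

$$\lambda_k=\eta2^{-k}+\sum_{j=1}^k2^{j-k}\rho_j.$$

None of $a^{[1]},\dots,a^{[k]}$ is rare. Together with (2), this gives $(d+1)\lambda_k\le\frac12$.

*Moments.* For every integer $m\ge1$,

$$X_k^m\le m!\,\rho_k^m\sum_{i_1\le\dots\le i_m}J_{i_1}\cdots J_{i_m}.$$

Apply (8) successively to the sums over $i_m,\dots,i_2$. This gives $\mathbb EX_k^m\le m!\,\lambda_k^{m-1}\eta2^{-k}$. Summing the power series of $\mathcal E$ yields

$$\mathbb E\,\mathcal E\big((d+1)X_k\big)\le2(d+1)^2\,\eta\,2^{-k}\lambda_k.$$

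*Combining levels.* Put $X_0=\eta b(a)\le\eta/2$, and $X_k=0$ for $k>\ell(a)$. By (6), $\eta|\hat\Phi(a)|\le\sum_{k=0}^dX_k$. The function $\mathcal E$ is convex, increases on $[0,\infty)$, satisfies $\mathcal E(x)\le\mathcal E(|x|)$, and is at most $x^2$ on $[0,1]$. Therefore

$$\begin{aligned}
\frac1\eta\,\mathbb E\,\mathcal E\big(-\eta\hat\Phi(a)\big)&\le\frac1{\eta(d+1)}\sum_{k=0}^d\mathbb E\,\mathcal E\big((d+1)X_k\big)\\
&\le(d+1)\Big(\frac\eta4+2\sum_{k=1}^{\ell(a)}2^{-k}\lambda_k\Big)\le(d+1)\Big(\eta+3\sum_{j=1}^d2^{-j}\rho_j\Big).
\end{aligned}$$

Average over $a\sim p$, and use (7) and $\eta\le1/n$. ∎

**Completing the proof.** Let $Q$ be the number of complete epochs, indexed by $e$. Let $Z_e$ be the normalizing constant in step 5. Then

$$\ln Z_e\le Z_e-1=-\eta\langle p_e,\hat\Phi_e\rangle+\langle p_e,\mathcal E(-\eta\hat\Phi_e)\rangle.$$

On the other hand,

$$0\ge\ln p_{Q+1}(a^*)=-Md\ln2-\eta\sum_e\hat\Phi_e(a^*)-\sum_e\ln Z_e.$$

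Combining the two gives

$$\sum_e\big(\langle p_e,\hat\Phi_e\rangle-\hat\Phi_e(a^*)\big)\le\frac{Md}\eta+\frac1\eta\sum_e\langle p_e,\mathcal E(-\eta\hat\Phi_e)\rangle.$$

Take expectations and apply Lemmas 12 and 13:

$$\sum_e\mathbb E\big[\bar\Phi_e-\Phi_e(a^*)\big]\le\frac{Md}\eta+Q\Big(\frac{19(d+1)^2}n+4d\epsilon\Big).$$

Multiply by $nW$, and note that $nWQ\le T$. Lemma 11 converts this into a bound on the regret against $z(a^*)$ over the cores. At most $T/n+2nW$ rounds lie outside the cores, and each contributes at most $1$. Adding the error from Lemma 10, we get

$$\mathbb E\,\mathcal R_u(T)\le2MdWn^\beta+\big(19(d+1)^2+9d+2\big)\frac Tn+2nW+(4d+2)\epsilon T.$$

Now $n\le n^\beta\le T^\alpha$, $T/n\le4T^\alpha$, $d\le\log_2T$ and $W=O(\gamma^{-1}\ln T)$. Undoing the normalization multiplies the bound by $64MG$ and proves the theorem. ∎

### C. Proof of Theorem 7

**Part 1.** Choose a block length $W_0$ with $\kappa(1-\gamma)^{W_0}\le\frac12$. During block $j$, hold an input whose steady state is $z_j\in\mathcal X$. Then update

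$$z_{j+1}=\Pi_{\mathcal X}\Big(z_j-T^{-1/2}\sum_{t\in\text{block }j}\delta_t\Big).$$

Let $r_j$ be the distance from the state to $z_j$ at the start of block $j$. Then $r_{j+1}\le r_j/2+LW_0T^{-1/2}$, and $\|x_t-z_j\|\le\kappa r_j$ within the block. These distances sum to $O(\sqrt T)$.

For $x^*\in\mathcal X$, convexity gives

$$f_t(x_t)-f_t(x^*)\le\delta_t^\top(z_j-x^*)+L\|x_t-z_j\|.$$

By the projected gradient descent bound [16], the first terms sum to at most $\frac12(D^2+L^2W_0)\sqrt T$.

**Part 2.** Here and below we use random cost sequences. A lower bound on the expected regret against one steady state implies the same bound for some deterministic sequence.

The Bunt–Motzkin theorem [17] states that a nonempty closed subset of $\mathbb R^N$ is convex if every point has a unique nearest point in it. Hence some point $x^\circ$ has distinct nearest points $x^-,x^+$ in $\mathcal X$. Let $v$ be the affine function with $v(x^\pm)=\pm1$ whose gradient is parallel to $x^+-x^-$.

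For a small absolute constant $c>0$, fix smooth functions $\psi,\chi$ on $\mathbb R$ such that:

- $\psi\ge0$, $\psi=c$ on $[-\frac12,\frac12]$, and $\psi(\pm1)=0$;
- $\chi$ is odd and nondecreasing, and $\chi=c$ on $[\frac12,\infty)$;
- $|\psi'|+|\chi'|\le1$ and $|\psi''|+|\chi''|\le1$.

Put $\varepsilon=\frac12T^{-1/3}$. Under $\mathbb P_\pm$, let $\omega_t$ be independent signs with mean $\pm\varepsilon$. Use the costs

$$f_t(x)=\|\nabla v\|^2\|x-x^\circ\|^2+\psi(v(x))+\omega_t\chi(v(x)).$$

They are $\|\nabla v\|^2$-strongly convex. After scaling by a constant independent of $T$, they satisfy Assumption 3.

Write $v_t=v(x_t)$, which is independent of $\omega_t$. All states lie in $\mathcal X$, where the quadratic term is minimized at $x^\pm$. Under $\mathbb P_\pm$, the conditional expected regret in round $t$ against $x^\mp$ is therefore at least

$$\psi(v_t)+\varepsilon\big(c\pm\chi(v_t)\big)\ge c\,\mathbf 1\{|v_t|<\tfrac12\}+c\varepsilon\,\mathbf 1\{\pm v_t\ge0\}.$$

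Let $V$ count the rounds with $|v_t|<\frac12$. If $\mathbb E_+V\ge1/(8\varepsilon^2)$, the regret under $\mathbb P_+$ is at least $cT^{2/3}/2$.

Suppose instead that $\mathbb E_+V<1/(8\varepsilon^2)$. The gradient depends on $\omega_t$ only when $|v_t|<\frac12$. By the chain rule for relative entropy, the laws of the learner's history satisfy

$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\;\mathbb E_+V\le4\varepsilon^2\,\mathbb E_+V\le\tfrac12.$$

Pinsker's inequality gives $\mathbb P_+(v_t\ge0)+\mathbb P_-(v_t\le0)\ge\frac12$ for every $t$. Under one of the two laws, the regret is at least $c\varepsilon T/4=cT^{2/3}/8$. ∎

### D. Proof of Theorem 8

All systems below have $A_t=0$, so Assumption 2 holds.

**The bound $T^{2/3}$.** For system (4), let $\mathcal S$ be the ball of radius $2$. Apply the preceding construction with $x^\circ=0$ and $x^\pm=(\pm e_1,\sqrt3)$. Then $\|\nabla v\|=1$, the costs are $1$-strongly convex, and no scaling is needed. This proves the theorem when $M\le s+2$.

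For the remaining cases, we use the $C^2$ bump

$$\Lambda(x)=\tfrac16\big(1-\|x\|^2\big)_+^3.$$

In every dimension, $\|\nabla\Lambda\|\le1$ and $\|\nabla^2\Lambda\|\le1$.

Given $r>0$, let $q_1,\dots,q_K$ be a maximal $2r$-separated subset of $\mathcal U$. A volume comparison gives $K\ge(2r)^{-M}$. The open balls $\mathcal B_j$ of radius $r$ around the points $q_j$ are disjoint.

**The bound $T^{M/(M+2)}$ for $s=2$ and $M>4$.** Use system (4) and $r=\frac12(64T)^{-1/(M+2)}$. Write $x'$ for the first $M$ coordinates of $x$. Let $\zeta_t$ be independent vectors with density

$$\nu(\zeta)=\prod_{i=1}^M\cos^2(\pi\zeta_i/2)\qquad\text{on }[-1,1]^M.$$

Under $\mathbb P_j$, the costs are

$$f_t(x)=\|x\|^2+\zeta_t^\top x'-r^2\Lambda\big((x'-q_j)/r\big).$$

Under $\mathbb P_0$, the last term is absent. These costs are $1$-strongly convex and satisfy Assumption 3.

Let $V_j$ count the rounds with $x_t'\in\mathcal B_j$. We have $\|x_t\|=2$, and $\zeta_t$ is centered and independent of $x_t$. So the expected regret under $\mathbb P_j$ against $\bar x(q_j)$ is at least

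$$\frac{r^2}6\,\mathbb E_j[T-V_j].\tag{9}$$

Choose $j$ with $\mathbb E_0V_j\le T(2r)^M$, and put $m=\lfloor1/(64r^2)\rfloor$. Then $m\le T/2$, and Markov's inequality gives

$$\mathbb P_0(V_j>m)\le64r^2\,T(2r)^M=\tfrac14.$$

Apart from the known term $2x_t$, the learner observes $\zeta_t+\mu_t$. The shift $\mu_t$ is determined by $x_t$, has norm at most $r$, and vanishes unless $x_t'\in\mathcal B_j$. Let $\mathbb P_j'$ be the law of the history when this shift is removed after the first $m$ visits to $\mathcal B_j$. An $(m+1)$-st visit is chosen before its gradient is seen, so $\mathbb P_j'(V_j>m)=\mathbb P_j(V_j>m)$.

The function $\sqrt\nu$, extended by zero, is Lipschitz. Hence

$$\big\|\sqrt{\nu(\cdot-\mu)}-\sqrt\nu\big\|_{L^2}^2\le\big\|\mu^\top\nabla\sqrt\nu\big\|_{L^2}^2=\frac{\pi^2}4\|\mu\|^2.$$

The one-step affinity $\theta_t=\int\sqrt{\nu(\cdot-\mu_t)\,\nu}$ between $\mathbb P_j'$ and $\mathbb P_0$ is thus at least $1-2r^2$. It equals $1$ in all but at most $m$ rounds. Consequently $\prod_t\theta_t\ge1-2mr^2\ge31/32$ on every history.

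Under $\mathbb P_0$, let $Z=\prod_t\sqrt{\nu(\zeta_t-\mu_t)/\nu(\zeta_t)}$. Successive conditioning gives $\mathbb E_0[Z/\prod_t\theta_t]=1$. The affinity $\mathbb E_0Z$ between the two laws is therefore at least $31/32$. Their total variation distance is at most $\sqrt{1-(31/32)^2}\le\frac14$.

It follows that $\mathbb P_j(V_j\le m)\ge\frac12$. By (9), the expected regret is at least

$$\frac{r^2T}{24}\ge\frac{T^{M/(M+2)}}{768}.$$

**The bound $T^{1-1/M}$ for $s=1$ and $M>3$.** Take $r=\frac12(2T)^{-1/M}$, so that $K\ge2T$. Let $e_0,\dots,e_K$ be an orthonormal basis of $\mathbb R^{K+1}$. Define

$$F(x,u)=r\big(\cos\vartheta\;e_0+\sin\vartheta\;e_j\big),\qquad\vartheta=3\pi\Lambda\big((u-q_j)/r\big),\qquad u\in\mathcal B_j,$$

and $F(x,u)=re_0$ outside these balls. Let $x_1=re_0$, and let $\mathcal S$ be the ball of radius $r$. The map $F$ is $C^1$ with derivative bounded by $3\pi$. Every state has norm $r$, and $\bar x(q_j)=re_j$.

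Consider the time-invariant costs

$$f^0(x)=\frac{\|x\|^2}r,\qquad f^j(x)=f^0(x)-r\Lambda(x/r-e_j).$$

They are convex, and their gradients have norm at most $3$ on $\mathcal S$. An input outside $\mathcal B_j$ produces a state orthogonal to $e_j$. Near any such state, $f^j=f^0$.

Run the learner on $f^0$. It uses at most $T$ of the balls, so some $\mathcal B_j$ is never used with probability at least $\frac12$. On that event, the run on $f^j$ is identical and has regret $rT/6$. On every other run the regret is nonnegative. The expected regret on $f^j$ is therefore at least

$$\frac{rT}{12}\ge\frac{T^{1-1/M}}{48}.\qquad∎$$
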